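# Sharp Bounds on the Number of Kernel Evaluations in Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations of a black-box kernel are needed to learn a classifier. The kernel Perceptron learns a distribution with margin $\gamma$ to error $\epsilon$ with $O(\gamma^{-4}/\epsilon)$ evaluations. We prove that $\Omega(\gamma^{-4}/\log^6(1/\gamma))$ evaluations are necessary to predict even one label with error $2/5$. This holds for predictors of any form, with unlimited labelled examples, and when the test point is known before training. It implies that computing one prediction of a support vector machine on $n$ examples requires $\Omega(n^2/\log^6 n)$ entries of the Gram matrix. For learners that output a kernel expansion, we determine the complexity up to constants. It is $\Theta(\gamma^{-4}/\epsilon)$ under a margin, and $\Theta(R^4/\epsilon^4)$ for excess hinge risk $\epsilon$ over a ball of radius $R$. The last result closes a gap left by Cesa-Bianchi, Mansour and Shamir (2015).

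## 1 Introduction

A kernel method sees its data only through the Gram matrix, and forming this matrix on $n$ examples takes $O(n^2)$ kernel evaluations. Many algorithms try to learn from a small part of it. Examples are the Nyström method (Williams and Seeger, 2001; Musco and Musco, 2017), landmark embeddings (Balcan et al., 2006) and divide-and-conquer solvers (Hsieh et al., 2014). In ridge regression this succeeds: far fewer than $n^2$ evaluations preserve the optimal learning rate (Alaoui and Mahoney, 2015; Rudi et al., 2015).

For classification, the standard worst-case guarantee is still that of the kernel Perceptron (Novikoff, 1962; Aizerman et al., 1964). Under a margin $\gamma$, it reaches a constant error with $O(\gamma^{-2})$ examples and $O(\gamma^{-4})$ evaluations.

Cesa-Bianchi et al. (2015) initiated the study of lower bounds for learners with a budget of $B$ evaluations. For the absolute loss under a norm constraint, they prove that the optimization error is $\Omega(B^{-1/4})$, so that subsampling the data is already optimal. For the hinge loss with regularization parameter $\lambda$, they show only that a constant error persists until $B$ is of order $\lambda^{-2}$. This leaves open whether classification is cheaper. Fernandez et al. (2019) later obtain tight bounds for kernel ridge regression and kernel $k$-means.

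These bounds concern the optimization of a training objective, and they do not carry over to the prediction of labels. On their basic hard instance, a Gram matrix made of all-ones blocks, the rule $\operatorname{sign}\sum_i y_ik(x_i,x)$ learns separable labels without evaluating the kernel on any training pair. We therefore ask whether a quadratic number of evaluations is inherent in kernel classification. We show that it is.

- Theorem 1 proves a lower bound of $\gamma^{-4}$, up to logarithms, for a single prediction. The form of the predictor is unrestricted, and all evaluations involving the test point are free. The proof constructs positive semidefinite noise that hides a small signal from adaptively chosen entries.
- Theorem 2 proves that learners returning a kernel expansion need $\Omega(\gamma^{-4}/\epsilon)$ evaluations for error $\epsilon$. The Perceptron matches this up to a constant.
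- Theorem 3 proves that the best excess hinge risk for such learners is of order $RB^{-1/4}$. The hinge loss is thus as hard as the absolute loss.

Tables 1 and 2 compare these results with earlier bounds.

## 2 Background

### 2.1 Classification with Kernels

An *instance* consists of a positive semidefinite kernel $k$ on a set $\mathcal X$ and a distribution $P$ on $\mathcal X\times\{-1,1\}$. We write $\mathcal H$ for the reproducing kernel Hilbert space and $\phi$ for the feature map. The training examples $(x_i,y_i)_{i=1}^n$ and the test example $(x_0,y_0)$ are independent draws from $P$. An instance is *symmetric* if $y$ is uniform and independent of $y\phi(x)$.

**Learning Risk.** The *error* of a prediction $\hat y$ is $\Pr(\hat y\neq y_0)$. The probability is over all examples and the randomness of the learner. The *hinge risk* of a function is $\mathcal R(f)=\mathbb E(1-yf(x))_+$.

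### 2.2 Learning on a Budget

A learner with sample size $n$ and budget $B$ receives $y_1,\dots,y_n$ and adaptively reads at most $B$ values $k(x_i,x_j)$ with $1\le i,j\le n$. It has no other access to the points or to the kernel. Its running time is unlimited. We consider two kinds of learner.

- An *expansion learner* outputs $\alpha_0,\dots,\alpha_n\in\mathbb R$. Its hypothesis is $\hat f=\alpha_0+\sum_{i\ge1}\alpha_ik(x_i,\cdot)$, and its prediction is $\operatorname{sign}\hat f(x_0)$, with $\operatorname{sign}0=1$. This is the model of Cesa-Bianchi et al. (2015), with an offset allowed and no constraint on the norm of $\hat f$.
- An *unrestricted learner* receives the whole test row $(k(x_0,x_i))_{i=0}^n$ for free before its first query. It may compute $\hat y$ in any way.

Every expansion learner gives an unrestricted learner with the same error and budget. Methods that exploit a formula for the kernel, such as random Fourier features (Rahimi and Recht, 2007), lie outside both models.

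### 2.3 Perceptron & Stochastic Gradient Descent

We recall two upper bounds for kernels with $k(x,x)\le1$ (see Shalev-Shwartz and Ben-David, 2014).

Under a margin $\gamma$, the Perceptron makes at most $\gamma^{-2}$ updates. After one pass over $n=\lceil\gamma^{-2}/\epsilon\rceil$ examples, a uniformly chosen iterate has error at most $\epsilon$. The pass costs at most $n\gamma^{-2}\le2\gamma^{-4}/\epsilon$ evaluations.

Projected stochastic gradient descent on $n=\lceil R^2/\epsilon^2\rceil$ examples returns $\hat f$ with
$$\mathbb E\,\mathcal R(\hat f)\le\inf_{\|f\|_{\mathcal H}\le R}\mathcal R(f)+\epsilon. \tag{1}$$
It costs at most $n^2=O(R^4/\epsilon^4)$ evaluations. Both algorithms are expansion learners.

## 3 Main Results

We first treat unrestricted learners at constant error. We then find the dependence on the accuracy for expansion learners. Throughout, $c$ denotes a positive universal constant.

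### 3.1 $\gamma^{-4}$ Evaluations for a Single Prediction

We use two standard assumptions.

- **A.1** The kernel satisfies $k(x,x)\le1$ for all $x$.
- **A.2** Some $f\in\mathcal H$ with $\|f\|_{\mathcal H}\le1$ satisfies $yf(x)\ge\gamma$ almost surely.

**Theorem 1.** *Let $\gamma\in(0,1]$, $n\ge2$ and*
$$1\le B\le\frac{c}{\gamma^4\ln^6(n/\gamma)}.$$
*For every unrestricted learner with sample size $n$ and budget $B$, there is an instance satisfying A.1 and A.2 on which its error exceeds $2/5$. The instance is finite and symmetric, and it satisfies $f(x)=\gamma y$ in A.2.*

The hard kernel has three parts.

1. One weak feature stores the label.
2. A Gaussian block of dimension $d\approx\gamma^{-2}$ has a small nonzero mean, which is easily confused with that feature. After a rotation, changing the test label leaves the test row unchanged and moves each training entry by only about $d^{-3/2}$.
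3. A mask adds noise of size about $d^{-1/2}$ to each entry.

If the noise entries were independent, detecting the change would take about $d^2$ queries. However, positive semidefiniteness limits independent centered noise to size $O(n^{-1/2})$, which is too small when examples are plentiful. We therefore build the mask from random Gram matrices. The main work is to show that these dependent entries hide the change from adaptive queries nearly as well as independent ones would (Theorem 4).

**Corollary 1.** *Suppose a learner has unlimited labelled examples and makes at most $B$ evaluations in total, counting those that involve the test point. If its error is at most $2/5$ on all instances satisfying A.1 and A.2, then $B=\Omega(\gamma^{-4}/\log^6(1/\gamma))$ as $\gamma\to0$.*

*Proof.* We may assume $1\le B\le\gamma^{-4}$. On symmetric instances, the learner can be simulated exactly from $2B$ examples. Generate its labels as independent signs, assign our examples to its indices in order of first use, and correct the signs of the kernel values. Now apply Theorem 1 with $n=2B$. ∎

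**Corollary 2.** *Suppose an algorithm is given any separable sample of size $n$ and any test point, and returns the prediction of the hard-margin support vector machine without offset with probability at least $2/3$. Then it must read $\Omega(n^2/\log^6n)$ entries of the training Gram matrix in the worst case.*

*Proof.* Under A.1 and A.2, the support vector machine has error at most $1/(\gamma^2(n+1))$ by the classical leave-one-out bound (see Hanneke and Kontorovich, 2019). For $\gamma^2=15/n$, the algorithm therefore has error at most $1/3+1/15=2/5$. ∎

**Corollary 3.** *Consider noiseless regression under A.1, with a target of norm at most $R\ge5\epsilon/2$. An unrestricted learner with budget $B\ge1$ whose expected absolute error is always at most $\epsilon$ has $B\ge c(R/\epsilon)^4/\ln^6(nR/\epsilon)$.*

*Proof.* Use the target $Rf$ from Theorem 1 with $\gamma=5\epsilon/(2R)$. A prediction of the wrong sign costs at least $5\epsilon/2$, so its probability is at most $2/5$. ∎

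#### 3.1.1 Comparison with Earlier Bounds

| Task | Earlier lower bound | This work | Upper bound |
|---|---|---|---|
| Margin $\gamma$, constant error, all evaluations counted | $\Omega(\gamma^{-2})$, from sample complexity | $\tilde\Omega(\gamma^{-4})$ | $O(\gamma^{-4})$ |
| One SVM prediction | $\Omega(n)$, trivial | $\tilde\Omega(n^2)$ | $O(n^2)$ |
| Absolute loss, $R=1$ | $\Omega(\epsilon^{-4})$, expansions only | $\tilde\Omega(\epsilon^{-4})$ | $O(\epsilon^{-4})$ |

*Table 1: Kernel evaluations for predictors of arbitrary form. The notation $\tilde\Omega$ hides the logarithmic factors stated above.*

To our knowledge, Theorem 1 is the first lower bound on the kernel evaluations needed for small classification error that exceeds the sample complexity. Corollary 3 shows that the exponent of Cesa-Bianchi et al. (2015) for the absolute loss persists for predictors that are not expansions.

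Backurs et al. (2017) prove a near-quadratic time lower bound for solving the Gaussian kernel SVM to very high precision, assuming the strong exponential time hypothesis. Corollary 2 is unconditional and concerns a single sign, but it applies only to black-box kernels.

The mask cannot be analyzed by replacing it with independent noise. A Wishart matrix with $d$ degrees of freedom is distinguishable from such noise once it has more than about $d^{1/3}$ rows (Bubeck et al., 2016). Brennan et al. (2021) study the same comparison on a fixed set of entries. We need nearly $d^2$ entries, chosen adaptively.

### 3.2 Refined Bounds for Kernel Expansions

For expansion learners we can remove the logarithms and determine the dependence on the accuracy. The next two theorems hold for every sample size.

**Theorem 2.** *Let $0<\gamma\le1/6$ and $0<\epsilon\le1/40$. An expansion learner with error at most $\epsilon$ on all instances satisfying A.1 and A.2 has $B\ge c\,\gamma^{-4}/\epsilon$.*

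**Theorem 3.** *Let $R\ge2$ and $0<\epsilon\le1/160$. An expansion learner that achieves (1) on all instances satisfying A.1 has $B\ge c\,R^4/\epsilon^4$.*

Both theorems match Section 2.3. The instance in Theorem 3 satisfies Massart's condition $|P(y=1\mid x)-1/2|\ge1/6$, so this condition does not lower the cost.

#### 3.2.1 Comparison with Earlier Bounds

| Criterion | Cesa-Bianchi et al. (2015) | This work |
|---|---|---|
| Error $\epsilon$ under margin $\gamma$ | not treated | $\Theta(\gamma^{-4}/\epsilon)$ |
| Hinge loss | $\Omega(\lambda^{-2})$ at constant accuracy | $\Theta(R^4/\epsilon^4)$ |

*Table 2: Kernel evaluations for expansion learners. At constant accuracy, $\lambda$ plays the role of $R^{-2}$.*

We keep the idea of Cesa-Bianchi et al. (2015) that two examples from the same hidden block are hard to find. We combine it with the rare points used in sample complexity lower bounds (Ehrenfeucht et al., 1989). The new ingredient is a block made of two vectors at an obtuse angle, on which any coefficients chosen blindly give a wrong sign with constant probability.

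## 4 Conclusion

With black-box access to the kernel, the Perceptron uses an optimal number of evaluations up to logarithms at constant error. Among expansion learners, the Perceptron and stochastic gradient descent are optimal up to constants at every small accuracy.

Two questions remain. We do not know whether a logarithmic loss is necessary in Corollary 1. We also do not determine the dependence on $\epsilon$ for unrestricted classifiers, since Theorems 2 and 3 use the form of the output.

## A Notation & Definitions

We write $\|\cdot\|$ for the Euclidean or operator norm. In Appendices A–D, $n$, $d$ and $B$ are positive integers, and
$$\Lambda=\ln n,\quad L=\lceil9\log_2n\rceil,\quad\sigma=n^{-4},\quad\tau=\sqrt{\Lambda/d},\quad D=\Big\lfloor\frac{d}{(150\Lambda)^2}\Big\rfloor.$$
We assume that $n$ is large and that
$$d\le n,\qquad1\le B\le D^2/2. \tag{2}$$
In particular, $d\ge(150\Lambda)^2$ and $d\sigma^{-2}\le2^L$. Terms $o(1)$ tend to zero as $n\to\infty$, uniformly in everything else.

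**Definition 1 (Mask).** Take the following objects with independent standard Gaussian entries:

- vectors $b_i,a_i^1,\dots,a_i^L\in\mathbb R^d$ for $0\le i\le n$;
- a matrix $W\in\mathbb R^{d\times d}$;
- numbers $Z_{ij}=Z_{ji}$ for $i\neq j$.

For $i\ne j$, set
$$X_{ij}=\sum_{l=1}^L\langle b_i+a_i^l,\,b_j+a_j^l\rangle+\frac{b_i^\top(W+W^\top)b_j}{\sqrt d}+\sigma Z_{ij}. \tag{3}$$
We regard $b=(b_i)$ as public. The remaining variables form a standard Gaussian vector $\omega=(W,a^1,\dots,a^L,Z)$ with density $\varphi$, and we write $X=X(\omega)$.

**Definition 2 (Rule).** A *rule* is a deterministic procedure, possibly depending on $b$, whose input is a symmetric array $A=(A_{ij})_{i\ne j}$ indexed by $\{0,\dots,n\}$. It reads row $0$, adaptively reads at most $B$ further entries, and outputs $\mathrm{out}(A)\in\{-1,1\}$. The further entries form a graph $E(A)$ on $\{1,\dots,n\}$. For such a graph $E$, we write $\bar E$ for $E$ together with all pairs $\{0,i\}$.

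**Definition 3 (Degree Classes).** Let $E$ have at most $B$ edges. A vertex is *heavy* if its degree exceeds $D$, and *light* if its degree lies in $[1,D]$. The letter $s$ ranges over the powers of two in $[1,D]$. The class $C_s$ contains the light vertices with degree in $[s,2s)$, and $C_{\ge s}=\bigcup_{s'\ge s}C_{s'}$. For light $i$, let $N_i$ be its set of neighbours in $\bar E$.

Counting degrees shows that there are at most $2B/D\le D$ heavy vertices, and that
$$|C_{\ge s}|\le2B/s,\qquad|N_i|\le\min(2s,D+1)\quad\text{for }i\in C_s. \tag{4}$$

Let $\mathcal G$ be the event that the Gram matrix of any at most $3(D+1)$ of the vectors $b_i/\sqrt d$ and $a_i^l/\sqrt d$ is within $1/20$ of the identity in operator norm. By Lemma 7, $\Pr(\mathcal G)=1-o(1)$.

## B Shifting the Mask on Adaptively Chosen Entries

Fix a rule. The first lemma allows a change of variables that depends on the final query graph.

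**Lemma 1.** *Fix $b$, a symmetric array $q$ and a family $\mathcal E$ of graphs. Suppose that for each $E\in\mathcal E$ there is a bijection $T_E$, preserving Lebesgue measure, such that $X(T_E\omega)=X(\omega)+q$ on $\bar E$ for all $\omega$. With $E=E(X(\omega))$, define $r(\omega)=\varphi(T_E\omega)/\varphi(\omega)$ if $E\in\mathcal E$, and $r(\omega)=0$ otherwise. Then for $z\in\{-1,1\}$,*
$$\mathbb E\big[r\,\mathbf 1\{\mathrm{out}(X)=z\}\big]\le\Pr(\mathrm{out}(X-q)=z).$$
*In particular, $\mathbb Er\le1$.*

*Proof.* Suppose $E(X(\omega))=E\in\mathcal E$. The arrays $X(\omega)$ and $X(T_E\omega)-q$ agree on every entry that the rule reads from the first, so the two runs coincide. Hence $T_E$ maps $\{E(X)=E,\ \mathrm{out}(X)=z\}$ into $\{E(X-q)=E,\ \mathrm{out}(X-q)=z\}$. The latter sets are disjoint for different $E$. Change variables and sum over $E$. ∎

We now construct the maps. Fix $b$ and a graph $E$ with at most $B$ edges.

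A *load* is a family $\delta$ of vectors $\delta_i=(\delta_{ij})_{j\in N_i}$, one for each light vertex $i$. It specifies the change that vertex $i$ is to make in each of its entries. Undefined entries of a load are zero, and $\langle\delta,\delta'\rangle=\sum_i\langle\delta_i,\delta_i'\rangle$.

For light $i$, let $\mathbf b_i$ and $\mathbf a_i^l$ be the matrices with rows $b_j^\top$ and $(a_j^l)^\top$ for $j\in N_i$. Put
$$\Gamma_i^l=I-\tfrac1d(\mathbf b_i+\mathbf a_i^l)\mathbf b_i^\top.$$
On $\mathcal G$ we have $\|\Gamma_i^l\|\le1/10$ and $\|\mathbf b_i\|\le\sqrt{2d}$.

For $i\in C_s$ and $j\in C_{s'}$, let $\chi_{ij}$ be $1$, $1/2$ or $0$ according as $s<s'$, $s=s'$ or $s>s'$. Set $\chi_{ij}=0$ if $j$ is not light.

Given a fixed load $\delta$ and a starting level $h\in\{1,\dots,L+1\}$, set $\delta^h=\delta$. For $l=h,\dots,L$ and light $i$, define
$$V_i^l=\tfrac1d\mathbf b_i^\top\delta_i^l,\qquad Q_{ij}^l=\chi_{ij}\langle V_i^l,V_j^l\rangle\quad(j\in N_i),\qquad\delta_i^{l+1}=\Gamma_i^l\delta_i^l-Q_i^l, \tag{5}$$
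where $V_j^l=0$ if $j$ is not light. The map $T_{E,h,\delta}$ acts by
$$a_i^l\mapsto a_i^l+V_i^l\quad(h\le l\le L),\qquad Z_{ij}\mapsto Z_{ij}+(\delta_{ij}^{L+1}+\delta_{ji}^{L+1})/\sigma,$$
and fixes all other coordinates. Each level absorbs most of the load and passes the remainder on.

Finally, define the *multipliers* $\mu^l$, which do not depend on $\delta$, by
$$\mu_{ij}^{L+1}=Z_{ij}/\sigma\quad(j\in N_i),\qquad\mu_i^l=\tfrac1d\mathbf b_ia_i^l+(\Gamma_i^l)^\top\mu_i^{l+1}.$$

**Lemma 2.** *The map $T=T_{E,h,\delta}$ is a bijection preserving Lebesgue measure. For each $\{i,j\}\in\bar E$, it adds $\delta_{ij}+\delta_{ji}$ to $X_{ij}$. Moreover,*
$$\langle\omega,T\omega-\omega\rangle=\langle\mu^h,\delta\rangle-\sum_{l=h}^L\langle\mu^{l+1},Q^l\rangle. \tag{6}$$

*Proof.* The shift of $a^l$ depends only on $a^h,\dots,a^{l-1}$, and the shift of $Z$ depends only on $a^h,\dots,a^L$. Thus $T$ is triangular with unit diagonal, which gives the first claim.

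For $\{i,j\}\in\bar E$, level $l$ changes $X_{ij}$ by
$$\langle V_i^l,b_j+a_j^l\rangle+\langle V_j^l,b_i+a_i^l\rangle+\langle V_i^l,V_j^l\rangle=(\delta_{ij}^l-\delta_{ij}^{l+1})+(\delta_{ji}^l-\delta_{ji}^{l+1}).$$
Here we used (5), and that $\chi_{ij}+\chi_{ji}=1$ when both vertices are light. These changes telescope, and the shift of $Z$ supplies what remains.

For (6), the definitions give
$$\sum_i\langle a_i^l,V_i^l\rangle=\langle\mu^l,\delta^l\rangle-\langle\mu^{l+1},\delta^{l+1}\rangle-\langle\mu^{l+1},Q^l\rangle.$$
Sum over $l$ and add the contribution $\langle\mu^{L+1},\delta^{L+1}\rangle$ of $Z$. ∎

The quadratic terms in (6) are where adaptivity matters. To control them, let $\mathcal C_h$ be the event that, for the graph $E=E(X(\omega))$ and every $s$,
$$\max_{x\in\{\pm1\}^{C_s},\ x'\in\{\pm1\}^{C_{\ge s}}}\ \sum_{i\in C_s}\ \sum_{j\in N_i\cap C_{\ge s}}\mu_{ij}^h\,x_ix_j'\ \le\ 15\Lambda\,2^h\frac{B}{\sqrt{sd}}. \tag{7}$$

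**Lemma 3.** *Suppose $\mathcal G$ and $\mathcal C_{h+1},\dots,\mathcal C_{L+1}$ hold, and let $E=E(X(\omega))$. Let $\delta$ satisfy $\|\delta_i\|\le\rho_s\sqrt d$ for $i\in C_s$, where $\rho_*=\max_s\rho_s\le1$. Then*
$$\ln\frac{\varphi(T_{E,h,\delta}\,\omega)}{\varphi(\omega)}\ \ge\ -\langle\mu^h,\delta\rangle-2^hB\sum_s\Big(\frac{4\rho_s^2}{s}+\frac{\rho_s\rho_*}{\sqrt{sD}}\Big).$$

*Proof.* We first show by induction on $l$ that, for $i\in C_s$,
$$\|\delta_i^l\|\le4^{h-l}\rho_s\sqrt d,\qquad\|V_i^l\|\le\sqrt2\,4^{h-l}\rho_s. \tag{8}$$
The first bound at level $l$ implies the second. The vector $Q_i^l$ has at most $D$ nonzero entries, so
$$\|Q_i^l\|\le2\sqrt D\,4^{h-l}\rho_s\le\tfrac1{10}4^{h-l}\rho_s\sqrt d.$$
Together with $\|\Gamma_i^l\|\le1/10$, this gives the first bound at level $l+1$.

Write $T=T_{E,h,\delta}$. By (4), (8) and $d\sigma^{-2}\le2^L$,
$$\tfrac12\|T\omega-\omega\|^2\le\tfrac12\sum_s|C_s|\rho_s^2\Big(3+2d\sigma^{-2}16^{h-L-1}\Big)\le\frac{3+2^h}{2}\sum_s|C_s|\rho_s^2\le2^hB\sum_s\frac{4\rho_s^2}{s}.$$

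Next, consider the part of $\langle\mu^{l+1},Q^l\rangle$ with $i\in C_s$. Only $j\in C_{\ge s}$ contribute, and $\chi_{ij}\le1$ then depends only on $j$. Apply Grothendieck's inequality (Lemma 8) to the vectors $V_i^l$ and $\chi_{ij}V_j^l$. By (7) and (8), the absolute value of this part is at most
$$2\cdot2\cdot16^{h-l}\rho_s\rho_*\cdot15\Lambda\,2^{l+1}\frac{B}{\sqrt{sd}}=120\Lambda\,2^h\,8^{h-l}\,\frac{B\rho_s\rho_*}{\sqrt{sd}}.$$
Since $120\cdot\frac87\Lambda\le150\Lambda\le\sqrt{d/D}$, the sum over $l\ge h$ is at most $2^hB\rho_s\rho_*/\sqrt{sD}$.

The logarithm in the statement equals $-\langle\omega,T\omega-\omega\rangle-\frac12\|T\omega-\omega\|^2$, so (6) completes the proof. ∎

Lemma 3 at level $h$ uses (7) only at higher levels. We can therefore use it to prove (7) at level $h$ itself.

**Lemma 4.** *The event $\mathcal G\cap\mathcal C_1\cap\dots\cap\mathcal C_{L+1}$ has probability $1-o(1)$.*

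*Proof.* Fix a level $h$, a value $s\le B$, and vectors $x,x'\in\{0,\pm1\}^n$ with at most $2B/s$ nonzero entries each. Set $x_0=x_0'=0$ and $t=\sqrt{d/(2s)}$.

Let $\mathcal E$ consist of the graphs with at most $B$ edges for which $C_s$ is the support of $x$ and $C_{\ge s}$ is the support of $x'$. For $E\in\mathcal E$, take the load $\delta_{ij}=-t\,x_ix_j'$. By Lemma 2, the maps $T_{E,h,\delta}$ satisfy the hypothesis of Lemma 1 with
$$q_{ij}=-t(x_ix_j'+x_jx_i'),$$
which does not depend on $E$. The resulting variable $r=r_{h,s,x,x'}$ has mean at most one. Hence
$$\Pr(\ln r\ge10\Lambda B/s)\le n^{-10B/s}.$$
There are at most $(2n+1)^{4B/s}\le n^{5B/s}$ choices of $(x,x')$, and $O(\Lambda^2)$ choices of $(h,s)$. With probability $1-o(1)$, therefore, $\mathcal G$ holds and $\ln r_{h,s,x,x'}<10\Lambda B/s$ for all choices.

Suppose that some $\mathcal C_h$ fails on this event, and take the largest such $h$. Let $s,x,x'$ violate (7), and extend $x$ and $x'$ by zeros. The class $C_s$ is nonempty, so $s\le B$. By (4), the load above satisfies the hypothesis of Lemma 3 with $\rho_s=1$ and $\rho_{s'}=0$ for $s'\ne s$. Thus
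$$\ln r_{h,s,x,x'}\ge t\cdot15\Lambda\,2^h\frac{B}{\sqrt{sd}}-5\cdot2^h\frac Bs=2^h\frac Bs\Big(\frac{15\Lambda}{\sqrt2}-5\Big)\ge\frac{10\Lambda B}{s},$$
which is a contradiction. ∎

## C Hiding a Rank-Two Perturbation

Loads do not reach the entries between two heavy vertices. We change these through $W$, using a dual certificate of the kind introduced by Candès and Tao (2005).

**Lemma 5.** *Suppose the vectors $b_i/\sqrt d$ satisfy the condition defining $\mathcal G$. Let $U\subseteq\{0,\dots,n\}$ have at most $m=D+1$ elements, and let $z\in[-1,1]^U$. Then there is $\psi\in\mathbb R^d$ with $\|\psi\|^2\le4m/d$ such that $\langle\psi,b_i\rangle=z_i$ for $i\in U$ and $|\langle\psi,b_i\rangle|\le1$ for all $i$.*

*Proof.* Let $\Phi$ have columns $b_i/\sqrt d$, and let $\theta=1/20$. Given $x\in\mathbb R^{n+1}$, split $U^c$ into groups $U_1,U_2,\dots$ of size $m$ in decreasing order of $|x_i|$. The last group may be smaller. Then $\sum_{j\ge2}\|x_{U_j}\|\le\|x_{U^c}\|_1/\sqrt m$.

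Put $v=x_{U\cup U_1}$. The hypothesis gives
$$\sqrt{1+\theta}\,\|v\|\,\|\Phi x\|\ge\langle\Phi v,\Phi x\rangle\ge(1-\theta)\|v\|^2-\theta\|v\|\,\|x_{U^c}\|_1/\sqrt m.$$
Since $\|x_U\|_1\le\sqrt m\,\|v\|$, it follows that
$$\langle z,x_U\rangle-\|x_{U^c}\|_1\le2\sqrt m\,\|\Phi x\|.$$
The left side is the minimum of $\langle x,\cdot\rangle$ over $\{z':z'_U=z,\ \|z'\|_\infty\le1\}$. The right side is its maximum over $\{\Phi^\top w:\|w\|\le2\sqrt m\}$. No $x$ strictly separates these compact convex sets, so they share a point $\Phi^\top w$. Take $\psi=w/\sqrt d$. ∎

**Theorem 4.** *Assume (2), and let $\xi\in[-\tau,\tau]^n$. Define $\Delta_{ij}=\xi_i+\xi_j$ for $i,j\ge1$, and $\Delta_{0j}=\Delta_{j0}=0$. Then every rule satisfies*
$$\Pr(\mathrm{out}(X-\Delta)=1)+\Pr(\mathrm{out}(X+\Delta)=-1)\ge1-o(1).$$

*Proof.* We apply two opposite shifts, so that the first-order terms in the density cancel. This device comes from Mermin–Wagner arguments (Pfister, 1981; Richthammer, 2007).

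Fix $b$ as in Lemma 5. For other $b$, set $r_\pm=0$ below. Fix a graph $E$ with at most $B$ edges, and let $H$ be its set of heavy vertices.

*Heavy pairs.* Apply Lemma 5 twice with $U=H\cup\{0\}$. This gives $\psi$ and $\psi'$, both orthogonal to $b_0$, with $\langle\psi,b_i\rangle=1$ and $\langle\psi',b_i\rangle=\xi_i/\tau$ for $i\in H$. Let $M=\tau\sqrt d\,\psi'\psi^\top$. Adding $M$ to $W$ changes $X_{ij}$ by
$$\Delta_{ij}'=\tau\big(\langle\psi',b_i\rangle\langle\psi,b_j\rangle+\langle\psi,b_i\rangle\langle\psi',b_j\rangle\big).$$
This equals $\Delta_{ij}$ on heavy pairs and on row $0$, and $|\Delta'_{ij}|\le2\tau$ everywhere. Also,
$$\|M\|_F^2\le16\Lambda(D+1)^2/d^2=o(1).$$

*Other pairs.* Every other edge of $E$ has a light endpoint. Choose one such endpoint $i$, and set $\delta_{ij}=\Delta_{ij}-\Delta_{ij}'$. Set the remaining entries of $\delta$ to zero. By (4), this load satisfies the size condition of Lemma 3 with $\rho_s=4\tau\sqrt{2s/d}\le1$.

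*Comparison.* Let $T_E^\pm$ add $\pm M$ to $W$ and apply $T_{E,1,\pm\delta}$. By Lemma 2, these maps satisfy the hypothesis of Lemma 1 with $q=\pm\Delta$. Call the resulting variables $r_\pm$.

On the event of Lemma 4, apply Lemma 3 to both signs and add the two bounds. The terms $\pm\langle W,M\rangle$ and $\pm\langle\mu^1,\delta\rangle$ cancel. There are at most $2\Lambda$ values of $s$, so
$$\ln(r_+r_-)\ge-\|M\|_F^2-4B\sum_s\frac{160\,\tau^2}{d}\ge-o(1)-O(\Lambda^2B/d^2)=-o(1).$$
Hence $\mathbb E\sqrt{r_+r_-}\ge1-o(1)$. Since $\mathbb Er_\pm\le1$, we also get $\mathbb E(\sqrt{r_+}-\sqrt{r_-})^2=o(1)$.

Now use $\min(r_+,r_-)\ge\sqrt{r_+r_-}-\sqrt{r_+}\,|\sqrt{r_+}-\sqrt{r_-}|$. The Cauchy–Schwarz inequality gives $\mathbb E\min(r_+,r_-)\ge1-o(1)$. By Lemma 1, the sum in the statement is at least
$$\mathbb E\big[r_+\mathbf 1\{\mathrm{out}(X)=1\}+r_-\mathbf 1\{\mathrm{out}(X)=-1\}\big]\ge\mathbb E\min(r_+,r_-).\qquad∎$$

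## D Proof of Theorem 1

A learner can ignore extra examples. We may therefore increase $n$ until it exceeds both $\gamma^{-2}$ and a large constant. The new value of $\Lambda$ is at most a constant multiple of the original $\ln(n/\gamma)$. Put
$$\eta=1/10,\qquad d=\Big\lfloor\frac{\eta^2}{40L\gamma^2}\Big\rfloor.$$
If the constant $c$ is small enough, the hypothesis on $B$ implies (2).

**The instance.** Take $n^3$ items, and define $b_v$, $a_v^l$, $Z_{vw}$ and $X_{vw}$ for them as in Definition 1. Draw independent vectors $g_v\sim N(0,I_d)$, and fix a unit vector $u\in\mathbb R^d$. Set $S_{vv}=40Ld$ and
$$S_{vw}=\eta^2+\langle g_v+\eta u,\,g_w+\eta u\rangle+6\langle b_v,b_w\rangle+X_{vw}\qquad(v\ne w).$$
An example is a pair $x=(v,y)$ with label $y$, where the item $v$ and the sign $y$ are uniform and independent. The kernel is
$$k\big((v,y),(w,y')\big)=\frac{yy'S_{vw}}{40Ld}.$$

Set $Z_{vv}=0$. By Lemma 7 and Markov's inequality, the following hold with probability $1-o(1)$:

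- all vectors $g_v$, $b_v$ and $a_v^l$ have squared norm at most $2d$;
- $\|W\|\le3\sqrt d$;
- $\sigma\|Z\|_F\le1$.

Call $S$ *valid* in this case. The Gram matrices of $(g_v+\eta u)_v$ and of $(b_v+a_v^l)_v$ are always positive semidefinite. For valid $S$, so are $I+\sigma Z$ and the matrix with entries $b_v^\top(6I+(W+W^\top)/\sqrt d)b_w$.

The sum of all these matrices agrees with $S-\eta^2\mathbf 1\mathbf 1^\top$ off the diagonal. Its diagonal entries are at most $8Ld+30d\le40Ld-\eta^2$. Thus $S\succeq\eta^2\mathbf 1\mathbf 1^\top$.

It follows that $k$ satisfies A.1 and has a feature map with one coordinate equal to $y\eta/\sqrt{40Ld}$. Since $\eta/\sqrt{40Ld}\ge\gamma$, the function $f(x)=\gamma y$ has norm at most one. The instance is finite and symmetric.

We run the learner on invalid $S$ as well, with an arbitrary output if it fails. It suffices to show that its error, averaged over $S$, is at least $0.42-o(1)$. Some valid $S$ then gives error above $2/5$.

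**The data seen by the learner.** The $n+1$ sampled items are distinct with probability $1-O(1/n)$. Condition on this and rename them $0,\dots,n$. Condition also on the training labels and on the randomness of the learner, and write $y=y_0$. The learner then sees $(yS_{0j})_{j\ge1}$ and $B$ of the entries $S_{ij}$ with $i,j\ge1$. Diagonal entries carry no information.

Replace $b_0$, the $a_0^l$ and the $Z_{0j}$ by their products with $y$. They remain standard Gaussian and independent of $y$. Define
$$\beta=y(g_0+\eta u),\qquad t=y\eta+\langle\beta,u\rangle,\qquad\nu=\|\beta\|.$$
Rotate $g_1,\dots,g_n$ by an orthogonal map that sends $\beta$ to $\nu e_1$ and sends $u$ to
$$u_y=c_ye_1+\sqrt{1-c_y^2}\,e_2,\qquad c_y=(t-y\eta)/\nu.$$
The rotated vectors are again standard Gaussian and independent of $(y,t,\nu)$. In these variables, the test row and the training entries are
$$\eta t+\nu\langle e_1,g_j\rangle+6\langle b_0,b_j\rangle+X_{0j},$$
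$$2\eta^2+\langle g_i,g_j\rangle+\eta\langle u_y,g_i+g_j\rangle+6\langle b_i,b_j\rangle+X_{ij}. \tag{9}$$
We reveal $t$, $\nu$, $g_1,\dots,g_n$ and $b$ to the learner.

**The pair $(t,\nu)$ says little about $y$.** Given $y$, we have $t\sim N(2\eta y,1)$ and $\nu^2=(t-y\eta)^2+Y$, where $Y$ is an independent chi-square variable with $d-1$ degrees of freedom.

The two laws of $t$ are at total variation distance at most $4\eta/\sqrt{2\pi}<0.16$. Given $t$, the two laws of $\nu^2$ differ by a translation of size $4\eta|t|$. The density of $Y$ is unimodal with maximum $O(d^{-1/2})$, so these conditional laws are at distance $O(|t|/\sqrt d)$. The two laws of $(t,\nu)$ therefore have a common part of mass at least $0.84-o(1)$.

Discarding mass $o(1)$ from the common part, we may assume $\nu\ge\sqrt d/2$ and $|t|+\eta\le\sqrt d/4$. Then $|c_{\pm1}|\le1/2$ and
$$\|u_1-u_{-1}\|\le2|c_1-c_{-1}|\le8\eta/\sqrt d.$$

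**The queries add almost nothing.** Fix such a pair $(t,\nu)$, and let $\xi_i=\frac\eta2\langle u_1-u_{-1},g_i\rangle$. Each $\xi_i$ is a centered Gaussian with standard deviation at most $0.04/\sqrt d$. Hence $\|\xi\|_\infty\le\tau$ with probability $1-o(1)$.

By (9), the array seen by the learner is $X+y\Delta$ plus an array determined by the revealed variables, with $\Delta$ as in Theorem 4. For fixed $t$, $\nu$ and $g_1,\dots,g_n$, the learner is thus a rule applied to $X+y\Delta$. By Theorem 4, its error probabilities under $y=1$ and $y=-1$ sum to at least $1-o(1)$.

Integrating over the common part and averaging over $y$ gives error at least $0.42-o(1)$. ∎

## E Proofs of Theorems 2 and 3

Let $m$ be a positive multiple of $4$, and let $p\in(0,1]$. Take $2m$ mutually orthogonal planes, which we call *blocks*. Block $t$ contains unit vectors $u_t$ and $v_t$ with $\langle u_t,v_t\rangle=-1/2$. The vector $u_t+v_t$ has norm one and has inner product $1/2$ with both.

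There are $m$ *rare* blocks, each of probability $p/m$, and $m$ other blocks, each of probability $(1-p)/m$. To generate a vector $z$, draw a block $t$. Then independently draw its *type*: $z=u_t$ with probability $1/3$, and $z=v_t$ otherwise. The *block instance* has an independent uniform label $y$, the point $x=yz$ and the linear kernel.

**Lemma 6.** *Run an expansion learner with $B\le m^2/(24p)$ on the block instance, and let $w=\sum_{i\ge1}\alpha_ix_i$. The expected number of rare blocks $t$ with $\langle w,u_t\rangle\le0$ is at least $m/6$.*

*Proof.* Diagonal queries return $1$ and can be ignored. Call a query a *hit* if its two examples lie in the same block, and call that block *touched*.

We first count the touched rare blocks. Condition on the labels, the types and the randomness of the learner. The run then depends only on which queries are hits. Declare an example *exposed* as soon as it has taken part in a hit or in $m/4$ queries. Let the history record the outcomes of the queries and the blocks of the exposed examples.

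Consider an example that has had no hit and whose block is not yet recorded. Given the history and the blocks of all other examples, its block has the original law, conditioned on avoiding at most $m/4$ blocks. These blocks have total probability at most $1/4$. Each rare block therefore has conditional probability at most $4p/(3m)$.

Consequently, a query with an unexposed endpoint is a hit in a rare block with probability at most $4p/(3m)$. At most $8B/m$ examples are exposed by reaching $m/4$ queries without a hit, and each of them is rare with conditional probability at most $4p/3$. Every touched block contains an exposed example. The expected number of touched rare blocks is thus at most
$$\frac{4pB}{3m}+\frac{32pB}{3m}=\frac{12pB}{m}\le\frac m2.$$

Now fix a rare block $t$, and condition on everything except the types of the examples in that block. These types do not affect the run before the block is touched. Hence the event that it stays untouched is determined, and on this event so are the coefficients $\alpha_i$.

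Generate the types from independent uniform colours in $\{1,2,3\}$, with colour $1$ meaning $u_t$. For $j=1,2,3$, let
$$Y_j=\sum_{i\text{ in block }t}\alpha_iy_i\big(\mathbf 1\{i\text{ has colour }j\}-\tfrac13\big).$$
Then $\langle w,u_t\rangle=\frac32Y_1$. The three variables have the same law and sum to zero, so $\Pr(Y_1\le0)\ge1/3$. At least $m/2$ rare blocks are untouched in expectation, and the lemma follows. ∎

*Proof of Theorem 2.* Let $m$ be the largest multiple of $4$ not exceeding $1/(8\gamma^2)$, so that $m\ge1/(16\gamma^2)$. Let $p=40\epsilon$. The unit vector $(2m)^{-1/2}\sum_t(u_t+v_t)$ has margin $(8m)^{-1/2}\ge\gamma$.

If $\langle w,u_t\rangle\le0$, then $\hat f(u_t)\le\hat f(-u_t)$ for any offset. One of the examples $(u_t,1)$ and $(-u_t,-1)$ is then misclassified. For a rare block, each of them has probability $p/(6m)$.

By Lemma 6, a budget $B\le m^2/(24p)$ gives error at least $p/36>\epsilon$. Therefore $B>m^2/(24p)\ge c\,\gamma^{-4}/\epsilon$. ∎

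*Proof of Theorem 3.* Let $\kappa=40\epsilon\le1/4$ and $p=1$, so that only the $m$ rare blocks occur. Let $m$ be the largest multiple of $4$ not exceeding $R^2/(16\kappa^2)$, so that $m\ge R^2/(32\kappa^2)$.

Take a unit vector $e$ orthogonal to all blocks. With $z$ drawn as above, let
$$\sqrt2\,z'=\begin{cases}e&\text{with probability }1/3,\\-e&\text{with probability }1/6,\\(1-\kappa)e+z&\text{with probability }1/2.\end{cases}$$
The instance has an independent uniform label $y$, the point $x=yz'$ and the linear kernel. It satisfies A.1.

The vector $w^*=\sqrt2\,\big(e+2\kappa\sum_{t\text{ rare}}(u_t+v_t)\big)$ has squared norm $2+8\kappa^2m\le R^2$. It has zero loss in the first and third cases, so its hinge risk is $1/3$.

Suppose $B\le m^2/24$. Let $w=\sum_{i\ge1}\alpha_ix_i$, and let $\pi$ be the fraction of rare blocks with $\langle w,u_t\rangle\le0$. Condition on which of the three cases each example falls into, and on the labels in the first two cases. The learner then acts as an expansion learner for the block instance on the examples of the third case. Lemma 6 gives $\mathbb E\pi\ge1/6$.

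Since the instance is symmetric and the loss is convex, removing the offset does not increase the risk. With $a=\langle w,e\rangle/\sqrt2$, we obtain
$$\begin{aligned}\mathcal R(\hat f)&\ge\tfrac13(1-a)_++\tfrac16(1+a)_++\tfrac\pi6\big(1-(1-\kappa)a\big)_+\\&\ge\tfrac13+\tfrac16|a-1|+\tfrac\pi6\big(\kappa-|a-1|\big)\ \ge\ \tfrac13+\tfrac{\pi\kappa}{6}.\end{aligned}$$
The expected excess risk is at least $\kappa/36>\epsilon$. Therefore $B>m^2/24\ge c\,R^4/\epsilon^4$. ∎

## F Gaussian Matrices & Grothendieck's Inequality

**Lemma 7** (Baraniuk et al., 2008; Vershynin, 2018). *There is a universal constant $C$ such that each of the following holds with probability at least $1-2e^{-d/C}$.*

1. *A standard Gaussian vector in $\mathbb R^d$ has squared norm at most $2d$.*
2. *A standard Gaussian $d\times d$ matrix has operator norm at most $3\sqrt d$.*
3. *Given $N\ge2$ independent $N(0,I_d/d)$ vectors and an integer $m$ with $d\ge Cm\ln N$, the Gram matrix of any at most $m$ of them is within $1/20$ of the identity in operator norm.*

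The last lemma is Grothendieck's inequality, whose real constant is below $2$ (Krivine, 1979). Guédon and Vershynin (2016) also combine it with a union bound over sign vectors to control a random matrix.

**Lemma 8.** *For any real matrix $(M_{ij})$ and any Euclidean vectors $u_i$ and $v_j$,*
$$\Big|\sum_{i,j}M_{ij}\langle u_i,v_j\rangle\Big|\le2\,\max_i\|u_i\|\,\max_j\|v_j\|\,\max_{x_i,\,x_j'\in\{\pm1\}}\sum_{i,j}M_{ij}x_ix_j'.$$
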